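# Worst-case CoVaR and CoES for log-concave losses with known covariance

Claude

*Autonomous unpublished manuscript*

**Public summary**

- For log-concave losses, the correlation leaves the worst-case CoES unchanged exactly when it reaches a strictly positive threshold. The same holds for CoVaR at combined levels of at least 0.8.
- As the distress level tends to one, the threshold converges to an explicit function of the second level.
- In the same limit, the worst cases for a fixed correlation $\rho\le0$ are found up to $o(1)$. Two rotated exponential variables attain them to this accuracy.

**Abstract:** Mao, Zhao and Wu showed that, when only means and covariances are known, the worst-case CoVaR and CoES are the same for all positive correlations. We determine how far their bound can be improved if the losses are also log-concave. The correlation $\rho$ is then irrelevant if and only if it reaches a threshold in $(0,1)$, which we characterize by a univariate problem. For CoVaR this requires $\alpha+\beta(1-\alpha)\ge4/5$. For fixed $\beta$ and $\alpha\to1$, we compute the limit of the threshold and, for each fixed $\rho\in(-1,0]$, both worst cases up to $o(1)$. For $\rho>0$ we bracket their constant terms, with a gap that vanishes as $\rho\to0$. The proof uses an asymptotically sharp pointwise bound on isotropic log-concave densities in the plane.

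**Keywords:** conditional value-at-risk; conditional expected shortfall; distributional uncertainty; log-concavity

## 1 Introduction

CoVaR was introduced by Adrian and Brunnermeier [1] to describe a system whose member is in distress. We use the version of Girardi and Ergün [2]. For an institution's loss $X$, a system loss $Y$ and levels $\alpha,\beta\in(0,1)$, let $\mathrm{CoVaR}_{\alpha,\beta}(Y|X)$ and $\mathrm{CoES}_{\alpha,\beta}(Y|X)$ be the value-at-risk (VaR) and expected shortfall (ES) at level $\beta$ of $Y$ given $X\ge\mathrm{VaR}_\alpha(X)$. Both increase with the copula in the pointwise order [3].

Mao, Zhao and Wu [4] maximized these measures over all laws with given means and covariances. Put $\nu=\alpha+\beta(1-\alpha)$. For standardized losses with any correlation $\rho>0$, both worst cases equal $\sqrt{\nu/(1-\nu)}$. They left the case $\rho\le0$ open. In their construction $Y$ has two values, and for small $\rho$ almost all the variance of $X$ is hidden on a rare event. One may therefore ask whether the correlation remains irrelevant for regular distributions.

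We answer this for log-concave distributions. The class contains the Gaussian laws, is closed under aggregation, and excludes heavy tails. Univariate tail bounds under log-concavity were studied by Faridafshin, Grechuk and Naess [5] and by Grechuk and Zabarankin [6]. Combined with the comonotonic bound of Ref. [4], univariate bounds give an upper bound that ignores $\rho$. Ref. [7] treats unconditional ES under log-concavity with known pairwise laws, and Ref. [8] bounds the marginal expected shortfall under dependence uncertainty. We know of no earlier sharp result for CoVaR or CoES under log-concavity and a correlation constraint.

Theorem 3.1 shows that the bound ignoring $\rho$ is attained exactly when $\rho\ge\rho^*$, where $0<\rho^*<1$. For CoVaR it assumes $\nu\ge4/5$. Theorem 3.2 gives the limit of $\rho^*$ as $\alpha\to1$. Theorem 3.3 describes the worst case for fixed $\beta$ and $\rho$ as $a=-\log(1-\alpha)\to\infty$. For standardized losses, it is

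$$
a+O(1)\ \ (\rho>0),\qquad a-\tfrac12\log a+O(1)\ \ (\rho=0),\qquad \sqrt{1-\rho^2}\,(a-\log a)+O(1)\ \ (\rho<0),
$$

and we identify the constant term in the last two cases. This settles, to within $o(1)$, the log-concave counterpart of the case left open in Ref. [4].

## 2 Preliminaries

Throughout, $p=1-\alpha$ and $q=1-\nu=p(1-\beta)$. The letter $R$ stands for either VaR or ES, and $\mathrm{Co}R$ for its conditional version. Standardized means mean zero and variance one. Isotropic means mean zero and identity covariance. The variables $E,E',E'',E_1,E_2$ are independent and standard exponential.

### 2.1 Worst-case systemic risk measures

For $\rho\in(-1,1)$, put $s=\sqrt{1-\rho^2}$. Let $\mathcal F_\rho$ be the set of laws of $(X,Y)$ with a log-concave density, standardized marginals and correlation $\rho$. We study

$$
W^R(\rho)=\sup_{\mathcal F_\rho}\mathrm{Co}R_{\alpha,\beta}(Y|X).
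$$

This covers portfolios. Let $(X_1,\dots,X_n)$, $n\ge2$, be log-concave with a given mean and a given positive definite covariance matrix, and let $S=\sum_jX_j$. The worst case of $\mathrm{Co}R(S|X_i)$ is then

$$\mathbb E[S]+\mathrm{sd}(S)\,W^R(\mathrm{corr}(X_i,S)).$$

Indeed, after whitening, $(X_i,S)$ is an invertible affine image of a planar projection. Every isotropic log-concave law on that plane extends to $\mathbb R^n$ by adding independent Gaussian coordinates.

### 2.2 Log-concave distributions

We use the following published facts.

- **(F1)** Products, marginals, affine images and restrictions to convex sets preserve log-concavity. A log-concave variable has a log-concave survival function [9].
- **(F2)** The isotropic log-concave laws on $\mathbb R^d$ form a weakly compact set. Along a convergent sequence, the densities converge almost everywhere and in $L^1$. A tight family of log-concave laws has bounded moments of every order [10, 11].
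- **(F3)** A standardized log-concave variable has density at most $1$ and essential supremum at least $1$ [12, 13]. By (F2), for each $x_0<1$ the probability that it exceeds $x_0$ is bounded below by a positive constant depending only on $x_0$.
- **(F4)** A standardized log-concave density $h$ on $\mathbb R$ satisfies $-\int h\log h\ge1$. This is a theorem of Melbourne, Nayar and Roberto [14].

By (F1), $Y$ remains log-concave given $X\ge\mathrm{VaR}_\alpha(X)$, so its conditional quantile function is continuous. Its conditional second moment is at most $1/p$. Hence CoVaR and CoES are continuous on $\mathcal F_\rho$, and by (F2) the supremum $W^R(\rho)$ is attained.

The inequality below is from Ref. [4]. We also need its equality case.

**Proposition 2.1.** On $\mathcal F_\rho$ we have $\mathrm{Co}R_{\alpha,\beta}(Y|X)\le R_\nu(Y)$. Equality holds if and only if

$$
\{Y>\mathrm{VaR}_\nu(Y)\}\subseteq\{X\ge\mathrm{VaR}_\alpha(X)\}\quad\text{a.s.}\tag{1}
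$$

**Proof.** Let $A$ be the event on the right. Since $\mathbb P(Y>y\mid A)\le\mathbb P(Y>y)/p$, we have

$$\mathrm{CoVaR}_{\alpha,\gamma}(Y|X)\le\mathrm{VaR}_{\alpha+\gamma p}(Y),\qquad \gamma\in[\beta,1).$$

Equality at $\gamma=\beta$ is equivalent to (1), and (1) gives equality for every $\gamma\ge\beta$. Both sides are continuous in $\gamma$, so integrating gives the statement for CoES. ∎

## 3 Worst-case CoVaR and CoES under log-concavity

### 3.1 Marginal information

For $\theta\in\mathbb R$, let $Y_\theta$ be the standardization of a variable with density proportional to $e^{-\theta u}$ on $[0,1]$. Put $Y_\infty=E-1$ and $Y_{-\infty}=1-E$. We call these laws log-affine. They depend continuously on $\theta\in[-\infty,\infty]$.

This subsection is univariate, and we claim no novelty for it (compare Refs. [5, 6]). We give proofs because the equality cases are needed. The counting of sign changes is in the spirit of Ref. [15].

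**Lemma 3.1.** Let $Y$ be standardized and log-concave, but not log-affine.

(i) For each $t\ge1$, some $\theta$ satisfies $\mathbb P(Y_\theta>t)>\mathbb P(Y>t)$.

(ii) For each $\nu\in(0,1)$, some $\theta$ satisfies $\mathrm{ES}_\nu(Y_\theta)>\mathrm{ES}_\nu(Y)$.

**Proof.** Let $f$ and $g$ be the densities of $Y$ and $Y_\theta$. Put $\Delta(t)=\mathbb P(Y_\theta>t)-\mathbb P(Y>t)$, so that $\Delta'=f-g$.

On the support of $g$, the function $\log f-\log g$ is concave, so the set where $f>g$ is an interval $I_3$. The line therefore splits into consecutive, possibly empty, intervals $I_1,\dots,I_5$, where $I_2\cup I_3\cup I_4$ is the support of $g$. The function $\Delta$ is nondecreasing on $I_1,I_3,I_5$ and nonincreasing on $I_2,I_4$.

Since $\Delta(\pm\infty)=0$, its signs follow the pattern $+,-,+,-$, possibly with blocks missing. Equality of the first two moments gives $\int\Delta=\int t\Delta=0$. As $\Delta\not\equiv0$, it changes sign at least twice.

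(i) Let $M_\theta$ be the set of $t$ such that $\Delta(t)>0$ and $\Delta(t')<0$ for some $t'<t$. It is nonempty. It lies in $I_3\cup I_4$, where $\Delta$ is unimodal, so it is an interval.

The union of the $M_\theta$ is also an interval. To see this, suppose that $t$ belongs to none of them. The sets of $\theta$ for which $M_\theta$ meets $(-\infty,t)$, respectively $(t,\infty)$, are open and disjoint, and they cover $[-\infty,\infty]$. One of them must be empty.

We have $M_{-\infty}\subseteq(-\infty,1)$. For $\theta=\infty$, the interval $I_5$ is empty, so $M_\infty\neq\emptyset$ forces $I_3$ to be nonempty and bounded. Concavity then gives $f<g$, and hence $\Delta>0$, for all large $t$. Thus $M_\infty$ is unbounded above, and the union contains $[1,\infty)$.

(ii) Put $\Lambda(u)=\int_u^1(\mathrm{VaR}_v(Y_\theta)-\mathrm{VaR}_v(Y))\,dv$. The integrand has the sign of $\Delta(\mathrm{VaR}_v(Y))$, and $\Lambda(0)=\Lambda(1)=0$. By the sign pattern, $N_\theta=\{\Lambda>0\}$ is an interval. It is nonempty: otherwise $Y_\theta$ would be below $Y$ in convex order with the same variance, and the two laws would coincide.

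The set $N_\infty$ contains all $u$ near $1$. By reflection, $N_{-\infty}$ contains all $u$ near $0$. The same connectedness argument gives $\bigcup_\theta N_\theta=(0,1)$. ∎

Define $w^R=\max_\theta R_\nu(Y_\theta)$, and let $\Theta^R$ be the set of maximizing $\theta$.

**Proposition 3.1.**

(i) Suppose that $R=\mathrm{ES}$, or that $R=\mathrm{VaR}$ and $\nu\ge4/5$. Every standardized log-concave $Y$ satisfies $R_\nu(Y)\le w^R$, with equality exactly for the laws $Y_\theta$, $\theta\in\Theta^R$.

(ii) Uniformly over standardized log-concave $Y$,

$$
\mathbb P(Y\ge t)\le(1+o(1))e^{-1-t},\qquad t\to\infty.\tag{2}
$$

(iii) As $\nu\to1$, we have $w^{\mathrm{VaR}}=\log(1/q)-1+o(1)$ and $w^{\mathrm{ES}}=\log(1/q)+o(1)$. Moreover, uniformly over $\theta\in\Theta^R$, the function

$$\varphi(z)=q^{-1}\,\mathbb P\big(Y_\theta\ge\mathrm{VaR}_\nu(Y_\theta)-z\big),\qquad z\ge0,$$

converges pointwise to $e^z$ and is at most $(1+o(1))e^z$ for all $z\ge0$.

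**Proof.** Part (i) follows from Lemma 3.1, since $\mathrm{VaR}_\nu(Y_0)=\sqrt3(2\nu-1)>1$ for $\nu\ge4/5$.

The variables $Y_\theta$ with $\theta\le\theta_0<\infty$ have a common upper bound. So only $\theta\to\infty$ matters in (ii) and (iii). For $\theta>0$, write $Y_\theta=(G_\theta-m_\theta)/\sigma_\theta$, where $G_\theta$ has the law of $E$ given $E\le\theta$. Here $m_\theta=1-O(\theta e^{-\theta})$ and $1\ge\sigma_\theta=1-O(\theta^2e^{-\theta})$. Thus $Y_\theta-(G_\theta-1)\to0$ in the supremum norm. As $G_\theta$ is stochastically smaller than $E$, Lemma 3.1(i) gives (2).

Next, $\mathrm{VaR}_{1-v}(G_\theta)=-\log(v+(1-v)e^{-\theta})$. For both choices of $R$, this gives

$$
R_\nu(Y_\theta)\le R_\nu(E-1)-\log\big(1+(1-q)e^{-\theta}/q\big)+o(1).
$$

A maximizer does at least as well as $E-1$. Hence $w^R=R_\nu(E-1)+o(1)$ and $e^{-\theta}=o(q)$. It follows that $\exp(-\mathrm{VaR}_\nu(G_\theta))\sim q$. Both claims about $\varphi$ now follow from $\mathbb P(G_\theta>v)=(e^{-v}-e^{-\theta})/(1-e^{-\theta})$ on $[0,\theta]$. ∎

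### 3.2 The correlation threshold

A log-affine marginal restricts the dependence severely. The next lemma is the equality case of the Prékopa–Leindler inequality, due to Dubuc [16]. We recall its transport proof.

**Lemma 3.2.** If $(X,Y)$ has a law in $\mathcal F_\rho$ and $Y$ is log-affine, then $X-\rho Y$ is independent of $Y$.

**Proof.** Let $h_y$ be the density of $X$ given $Y=y$, for $y$ in the interior of the support of $Y$. Since $Y$ is log-affine, $h_y(x)$ is jointly log-concave in $(x,y)$.

Let $Q_0,Q_1$ be the quantile functions of $h_{y_0},h_{y_1}$. Put $Q=(Q_0+Q_1)/2$ and $h=h_{(y_0+y_1)/2}$. Then

$$
1\ge\int_0^1h(Q)Q'\ge\int_0^1\frac{Q_0'+Q_1'}{2\sqrt{Q_0'Q_1'}}\ge1.
$$

So $Q_0'=Q_1'$, and $Q$ is the quantile function of $h$. The conditional laws are therefore translates of one another. The shift is measurable and midpoint-affine in $y$, hence affine. Its slope is $\mathrm{Cov}(X,Y)=\rho$. ∎

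Define

$$
k^R=\sup\Big\{\mathrm{sd}(Z):\ \theta\in\Theta^R,\ \ \mathbb P\big(Y_\theta+Z\ge\mathrm{VaR}_\nu(Y_\theta)\big)\le1-\alpha\Big\},\tag{3}
$$

where $Z$ ranges over nonnegative log-concave variables independent of $Y_\theta$.

**Theorem 3.1.** Suppose that $R=\mathrm{ES}$, or that $R=\mathrm{VaR}$ and $\nu\ge4/5$. Then $0<k^R<\infty$. With $\rho^*=(1+(k^R)^2)^{-1/2}$, we have

$$
W^R(\rho)=w^R\ \text{ for }\rho^*\le\rho<1,\qquad W^R(\rho)<w^R\ \text{ for }-1<\rho<\rho^*.
$$

**Proof.** Since $q<p$, a uniform variable on a short interval $[0,\varepsilon]$ is feasible in (3). So $k^R>0$.

Since $p<1$, there are $M,c>0$ such that every feasible $Z$ has $\mathbb P(Z\le M)\ge c$. By (F3), this bounds $\mathrm{sd}(Z)$. Chebyshev's inequality then bounds $\mathbb E[Z]$. By (F2), $k^R$ is finite and attained.

Propositions 2.1 and 3.1 give $W^R(\rho)\le w^R$. As $W^R(\rho)$ is attained, equality holds exactly when some law in $\mathcal F_\rho$ satisfies (1) with $Y=Y_\theta$ and $\theta\in\Theta^R$. Write $y_\nu=\mathrm{VaR}_\nu(Y)$.

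Suppose that such a law exists. By Lemma 3.2, $X=\rho Y+sZ'$, where $Z'$ is standardized, log-concave and independent of $Y$. If $\rho\le0$, then $\mathbb P(X\ge\mathrm{VaR}_\alpha(X)\mid Y=y)$ is nonincreasing in $y$. By (1) it would equal one throughout the support of $Y$, which contradicts $p<1$.

Hence $\rho>0$. Condition (1) now says that $z_0=\operatorname{ess\,inf}Z'$ is finite and that $\rho y_\nu+sz_0\ge\mathrm{VaR}_\alpha(X)$. So $Z=(s/\rho)(Z'-z_0)$ is feasible in (3). This gives $s/\rho\le k^R$, that is, $\rho\ge\rho^*$.

Conversely, let $\rho\ge\rho^*$ and let $(\theta,Z)$ attain (3). Put $c=s/(\rho k^R)\le1$, and let $X$ be the standardization of $Y_\theta+cZ$. Its correlation with $Y_\theta$ is $\rho$. Since $\mathbb P(Y_\theta+cZ\ge y_\nu)\le p$, we have $y_\nu\ge\mathrm{VaR}_\alpha(Y_\theta+cZ)$. As $Z\ge0$, condition (1) follows. ∎

For extreme distress levels, the threshold becomes explicit.

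**Theorem 3.2.** Fix $\beta\in(0,1)$. For both CoVaR and CoES, $\rho^*\to\rho_\beta=(1+k_\beta^2)^{-1/2}\in(0,1)$ as $\alpha\to1$, where

$$
k_\beta=\sup\left\{T\sqrt{\frac1{\theta^2}-\frac1{4\sinh^2(\theta/2)}}\ :\ T>0,\ \theta\in\mathbb R,\ \frac{\theta\,(e^{T-\theta}-1)}{(T-\theta)(1-e^{-\theta})}\le\frac1{1-\beta}\right\}.\tag{4}
$$

Removable singularities are filled in by continuity. Moreover, $\rho_\beta\sim\sqrt{12}/\log\frac1{1-\beta}$ as $\beta\to1$.

**Proof.** Let $k$ be the supremum of $\mathrm{sd}(Z)$ over nonnegative log-concave $Z$ with $\mathbb E[e^Z]\le1/(1-\beta)$. Clearly $0<k<\infty$.

The constraint in (3) reads $\mathbb E[\varphi(Z)]\le1/(1-\beta)$. If $Z$ is feasible for $k$ and $0<c<1$, then Proposition 3.1(iii) makes $cZ$ feasible in (3) for $\alpha$ near $1$. So $\liminf k^R\ge k$.

The maximizers in (3) satisfy $\varphi(z)\mathbb P(Z\ge z)\le1/(1-\beta)$, so they are tight as $\alpha\to1$. Along a weakly convergent subsequence, their variances converge by (F2). The limit is constant or log-concave, and it satisfies $\mathbb E[e^Z]\le1/(1-\beta)$ by Fatou's lemma. Thus $k^R\to k$.

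We next show that $k=k_\beta$. Take a feasible $Z$, shifted so that $\operatorname{ess\,inf}Z=0$, and write $Z=m+\sigma Y$ with $Y$ standardized. By (F3), the left endpoint of $Y$ lies in $(-\infty,-1]$. The left endpoint of $Y_\theta$ takes every such value, so we can choose $\theta$ to match it.

If $Y$ is not log-affine, the function $\Delta$ of Lemma 3.1 vanishes on $I_1$. Its sign pattern is then exactly $-,+,-$. Let $l$ be the affine function that agrees with $e^{\sigma t}$ at the two sign changes. Then

$$
\mathbb E[e^{\sigma Y_\theta}]-\mathbb E[e^{\sigma Y}]=\sigma\int\big(e^{\sigma t}-l(t)\big)\Delta(t)\,dt\le0.
$$

So $m+\sigma Y_\theta$ is feasible and has the same variance as $Z$. It therefore suffices to use densities proportional to $e^{-\theta z/T}$ on $[0,T]$, with exponential laws as limits. Their standard deviations and exponential moments are the two expressions in (4).

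Finally, put $b=-\log(1-\beta)$. The uniform law on $[0,b]$ gives $k_\beta\ge b/\sqrt{12}$. For feasible $Z$, we have $\mathbb P(Z/b>1+\varepsilon)\le e^{-\varepsilon b}$. As $b\to\infty$, every weak limit of $Z/b$ from the family in (4) is thus constant or has a log-affine density on a subinterval of $[0,1]$. Its variance is at most $1/12$, because the square root in (4) is at most $1/\sqrt{12}$. By (F2), $k_\beta\sim b/\sqrt{12}$. ∎

### 3.3 Below the threshold

We first need a pointwise version of (2) in the plane.

**Lemma 3.3.** Uniformly over isotropic log-concave densities $f$ on $\mathbb R^2$,

$$
f(\xi)\le(1+o(1))e^{-1-|\xi|},\qquad|\xi|\to\infty.
$$

The constant is sharp, as the density of $(E_1-1,E_2-1)$ shows near the points $(t,-1)$.

**Proof.** After rotations, suppose that $f_n(t_n,0)\ge ce^{-t_n}$ with $t_n\to\infty$ and $c>0$. We must show that $c\le e^{-1}$. By (F2), we may assume that $f_n\to f$ almost everywhere and in $L^1$. Denote the corresponding laws by $P_n$ and $P$. For convex $D$ and $0<\eta<1$, log-concavity gives

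$$
P_n\big((1-\eta)D+\eta(t_n,0)\big)\ge(1-\eta)^2c^\eta e^{-\eta t_n}\int_Df_n^{1-\eta}.\tag{5}
$$

First take $\eta=r/t_n$ with $r>0$ fixed, and let $D$ be a disc. In the limit, $P(D+(r,0))\ge e^{-r}P(D)$. Therefore

$$\frac{e^rf(u+r,v)-f(u,v)}{e^r-1}$$

is a probability density. As $r\to0$, its characteristic function tends to $(1-i\omega_1)\hat f(\omega)$, where $\hat f$ is the characteristic function of $P$.

By Lévy's continuity theorem, $P$ is the law of $(E+V_1,V_2)$, with $E$ independent of $(V_1,V_2)$. Isotropy forces $V_1=-1$. Thus

$$f(u,v)=e^{-1-u}\,\mathbf 1_{\{u>-1\}}\,h(v)$$

for a standardized log-concave density $h$.

Now fix $\eta$ and take $D=\{u\ge-1\}$. By (2), the left side of (5) is at most $(1+o(1))e^{-\eta-\eta t_n}$. Fatou's lemma, Jensen's inequality and (F4) give

$$
e^{-\eta}\ge(1-\eta)c^\eta\int h^{1-\eta}\ge(1-\eta)c^\eta\exp\Big(-\eta\int h\log h\Big)\ge(1-\eta)c^\eta e^{\eta}.
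$$

So $c\le e^{-2}(1-\eta)^{-1/\eta}$, and the right side tends to $e^{-1}$ as $\eta\to0$. ∎

The following family supplies the lower bounds.

**Example 3.1.** For $\delta\in(0,1)$, put $\delta'=\sqrt{1-\delta^2}$ and $\kappa=\delta'/\delta$. Define

$$
X=\delta(E_1-1)-\delta'(E_2-1),\qquad Y=c_1(E_1-1)+c_2(E_2-1),
$$

where $c_1=\rho\delta+s\delta'$ and $c_2=s\delta-\rho\delta'$. The law of $(X,Y)$ belongs to $\mathcal F_\rho$.

Put $a=\log(1/p)$ and $u=a-\log(1+\kappa)$, and suppose that $u\ge0$. The distress event is $\{E_1-\kappa E_2\ge u\}$, since this event has probability $e^{-u}/(1+\kappa)=p$. Given distress, $E_1-\kappa E_2-u$ and $(1+\kappa)E_2$ are independent standard exponentials. The conditional law of $Y$ is therefore that of

$$
c_1(u-1+E')-c_2+\frac{s}{\delta+\delta'}E''.\tag{6}
$$

Let $\Gamma=E'+E''$, so that $\mathbb P(\Gamma>z)=(1+z)e^{-z}$.

**Theorem 3.3.** Fix $\beta\in(0,1)$ and $\rho\in(-1,1)$, and let $a=-\log(1-\alpha)\to\infty$. The following hold for $R=\mathrm{VaR}$ and for $R=\mathrm{ES}$.

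(i) If $\rho<0$, then

$$
W^R(\rho)=s\Big(a-\log a+\log\frac{s}{|\rho|}-2+R_\beta(\Gamma)\Big)-|\rho|+o(1).
$$

(ii) If $\rho=0$, then

$$
W^R(0)=a-\frac12\log a-\frac32+R_\beta(\Gamma)+o(1).
$$

(iii) If $\rho>0$, then for large $a$,

$$
-\frac\rho s\big(1+R_\beta(\Gamma)\big)\le W^R(\rho)-\Big(a-1+\log\frac\rho s+R_\beta(\Gamma)\Big)\le o(1).
$$

**Proof.** In each case, write the stated main term as $d_a+\lambda R_\beta(\Gamma)$. Here $\lambda=s$ for $\rho\le0$, and $\lambda=1$ for $\rho>0$.

*Step 1: lower bounds.* We use Example 3.1.

For $\rho<0$, take $\delta=s/(|\rho|a)$. Then $c_1=s-s/a+O(a^{-2})$, $c_2\to|\rho|$ and $u=a-\log a+\log(s/|\rho|)+o(1)$.

For $\rho=0$, take $\delta=a^{-1/2}$. Then $c_1=1-1/(2a)+O(a^{-2})$, $c_2\to0$ and $u=a-\frac12\log a+o(1)$.

In both cases, (6) differs from $d_a+s\Gamma$ by a variable tending to zero in $L^1$. This gives the lower bounds in (i) and (ii).

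For $\rho>0$, take $\delta=\rho$. Then $c_1=1$ and $c_2=0$, and (6) is at least $d_a-\log(1+\rho/s)+s\Gamma/(s+\rho)$. This gives the lower bound in (iii).

*Step 2: a strip of large probability.* Fix $\gamma\in(0,1)$ and put $z=\mathrm{VaR}_\gamma(\Gamma)$. For any law in $\mathcal F_\rho$, write $x=\mathrm{VaR}_\alpha(X)$ and $y=\mathrm{CoVaR}_{\alpha,\gamma}(Y|X)$. Steps 2–4 prove, uniformly over $\mathcal F_\rho$, that

$$
y\le d_a+\lambda z+o(1).\tag{7}
$$

We may assume that $y\ge d_a$. By definition,

$$
\mathbb P(X\ge x,\ Y\ge y)=(1+z)e^{-z}p.\tag{8}
$$

Fix $x_0\in[0,1)$. By (F3), $\mathbb P(X>x_0)\ge e^{-C}$ for a constant $C=C(x_0)$. Thus $x>x_0$ once $a>C$. Put

$$\ell=\frac{z(x-x_0)}{a-C}.$$

Log-concavity of the survival function of $X$ gives $\mathbb P(X>x+\ell)\le e^{-z}p$. Subtracting this from (8), we obtain

$$
\mathbb P(x\le X\le x+\ell,\ Y\ge y)\ge ze^{-z}p.\tag{9}
$$

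Write $Y=\rho X+sU$. The vector $(X,U)$ is isotropic and log-concave.

*Step 3: the case $\rho\le0$.* Put $t=(y-\rho x)/s$ and $r=\sqrt{x^2+t^2}$. Since $y\ge d_a$, we have $t\ge a-O(\log a)$.

The event in (8) implies $U\ge t$, and hence $(xX+tU)/r\ge r$. The variable $(xX+tU)/r$ is standardized and log-concave, so (2) gives $r\le a+O(1)$. Therefore $r\sim t\sim a$.

On $\{X\ge x,\ U\ge t\}$, convexity gives $\sqrt{X^2+U^2}\ge r+(t/r)(U-t)$. By Lemma 3.3, the left side of (9) is at most $(1+o(1))\ell e^{-1-r}$. Taking logarithms yields

$$
r\le a-\log a-1+z+\log(x-x_0)+o(1).\tag{10}
$$

If $\rho=0$, take $x_0=0$. We have $y=t\le r-x^2/(2r)$ and

$$\log x-\frac{x^2}{2r}\le\frac12\log r-\frac12.$$

Together with (10), these prove (7).

If $\rho<0$, we have $y\le sr-|\rho|x$ and

$$
s\log(x-x_0)-|\rho|(x-x_0)\le s\log\frac s{|\rho|}-s.
$$

So (10) gives $y\le d_a+sz+|\rho|(1-x_0)+o(1)$. Letting $x_0\uparrow1$ proves (7).

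*Step 4: the case $\rho>0$.* Take $x_0=0$. For $\varepsilon>0$, apply (2) and (8) to the standardization of $Y+\varepsilon X$. This gives

$$
y+\varepsilon x\le(a+O(1))\sqrt{1+2\rho\varepsilon+\varepsilon^2}.
$$

Since $y\ge a-O(1)$, letting $a\to\infty$ and then $\varepsilon\to0$ shows that $x\le(\rho+o(1))a$. Hence $\ell\le(\rho+o(1))z$.

By Lemma 3.3, the density of $(X,Y)$ at any point with second coordinate $v\ge y$ is at most $(1+o(1))e^{-1-v}/s$. So (9) gives

$$e^{-z}p\le(1+o(1))\frac\rho s\,e^{-1-y},$$

which is (7). Taking $\gamma=\beta$ in (7) completes the proof for CoVaR.

*Step 5: CoES.* For each $\alpha$, take a law that maximizes CoES. Put $b=-\log(1-\beta)$ and

$$
Q(v)=\mathrm{CoVaR}_{\alpha,1-e^{-v}}(Y|X)-d_a.
$$

By (F1), $Q$ is nondecreasing and concave. Also,

$$
W^{\mathrm{ES}}(\rho)-d_a=\int_0^\infty Q(b+v)e^{-v}\,dv.
$$

By Step 1 and Jensen's inequality, $Q(b+1)$ is bounded below as $a\to\infty$. By (7), $Q(b+2)$ is bounded above. Monotonicity and concavity then give $Q(b+v)\le C'(1+v)$ for all $v\ge0$, with $C'$ independent of $a$. The reverse Fatou lemma and (7) yield

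$$\limsup_{a\to\infty}\big(W^{\mathrm{ES}}(\rho)-d_a\big)\le\lambda\,\mathrm{ES}_\beta(\Gamma).$$

This completes the proof. ∎

**Remark 3.1.** The bound that ignores the correlation is $w^R=a+O(1)$. For fixed $\beta$ and $\alpha\to1$, a known positive correlation therefore lowers it by at most a constant. Zero correlation lowers it by $\frac12\log a+O(1)$. Only a negative correlation changes its leading coefficient.

## 4 Numerical illustration

The table gives rounded numerical values of the constants in Theorems 3.2 and 3.3. They are not used in the proofs.

| $\beta$ | $k_\beta$ | $\rho_\beta$ | $\mathrm{VaR}_\beta(\Gamma)$ | $\mathrm{ES}_\beta(\Gamma)$ |
|---|---|---|---|---|
| 0.90 | 1.18 | 0.65 | 3.89 | 5.09 |
| 0.95 | 1.43 | 0.57 | 4.74 | 5.92 |
| 0.99 | 1.97 | 0.45 | 6.64 | 7.77 |

At $\alpha=\beta=0.95$, the bound of Ref. [4] is $19.97$, while $w^{\mathrm{VaR}}\approx4.99$. For $\rho=0$, the Gaussian CoVaR is $1.64$. Example 3.1 with $\delta=0.6$ is also log-concave and uncorrelated, and its CoVaR is $3.91$.

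At these levels, the main term in Theorem 3.3(ii) is $5.69$, which exceeds $w^{\mathrm{VaR}}$. The expansions converge slowly and should not be used as approximations at customary levels.

## 5 Conclusions

Under log-concavity, the bound $\sqrt{\nu/(1-\nu)}$ of Ref. [4] improves to $w^R$, which grows like $\log\frac1{1-\nu}$. For CoES, and for CoVaR when $\nu\ge4/5$, no further improvement is possible exactly when $\rho\ge\rho^*$. For fixed $\beta$ and fixed $\rho\in(-1,0]$, two rotated exponential variables attain both worst cases up to $o(1)$ as $\alpha\to1$.

We have not determined the exact value below the threshold at finite levels. For $0<\rho<\rho_\beta$, the constant term in the limit is only bracketed, by Theorem 3.3(iii).

## References

[1] Adrian T, Brunnermeier M K. CoVaR. *American Economic Review*, 2016, 106: 1705–1741.

[2] Girardi G, Ergün A T. Systemic risk measurement: Multivariate GARCH estimation of CoVaR. *Journal of Banking & Finance*, 2013, 37: 3169–3180.

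[3] Mainik G, Schaanning E. On dependence consistency of CoVaR and some other systemic risk measures. *Statistics & Risk Modeling*, 2014, 31: 49–77.

[4] Mao T T, Zhao Q, Wu Q Y. Worst-case conditional value-at-risk and conditional expected shortfall based on covariance information. *JUSTC*, 2022, 52(5): 4.

[5] Faridafshin F, Grechuk B, Naess A. Calculating exceedance probabilities using a distributionally robust method. *Structural Safety*, 2017, 67: 132–141.

[6] Grechuk B, Zabarankin M. Sharp Chebyshev inequalities for log-concave densities and distribution functions. arXiv:2612.03524.

[7] Same pairwise distributions, different portfolio tail risk: Bounding expected shortfall and valuing complete observations under log-concavity. arXiv:2612.45625.

[8] Chen J, Furman E, Lin X S. Static marginal expected shortfall: Systemic risk measurement under dependence uncertainty. arXiv:2504.19953.

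[9] Prékopa A. On logarithmic concave measures and functions. *Acta Scientiarum Mathematicarum*, 1973, 34: 335–343.

[10] Borell C. Convex measures on locally convex spaces. *Arkiv för Matematik*, 1974, 12: 239–252.

[11] Cule M, Samworth R. Theoretical properties of the log-concave maximum likelihood estimator of a multidimensional density. *Electronic Journal of Statistics*, 2010, 4: 254–270.

[12] Lovász L, Vempala S. The geometry of logconcave functions and sampling algorithms. *Random Structures & Algorithms*, 2007, 30: 307–358.

[13] Barlow R E, Proschan F. *Statistical Theory of Reliability and Life Testing*. New York: Holt, Rinehart and Winston, 1975.

[14] Melbourne J, Nayar P, Roberto C. Minimum entropy of a log-concave variable with fixed variance. arXiv:2309.01840.

[15] Eskenazis A, Nayar P, Tkocz T. Sharp comparison of moments and the log-concave moment problem. *Advances in Mathematics*, 2018, 334: 389–416.

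[16] Dubuc S. Critères de convexité et inégalités intégrales. *Annales de l'Institut Fourier*, 1977, 27: 135–165.
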